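\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\err}{\mathrm{err}}
\newcommand{\samp}{\mathrm{sc}}
\newcommand{\gsp}{\gamma_{\mathrm{sp}}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\KL}{\mathrm{D}_{\mathrm{KL}}}
\newcommand{\Est}{\mathsf{Est}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\mypar}[1]{\medskip\noindent\textbf{#1.}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Beyond Factorization Norms: Linear Queries under\\ Non-Interactive Local Privacy, up to $\log\log$ Factors}
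\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Edmonds, Nikolov, and Ullman (STOC 2020) showed that, in the non-interactive local model, a factorization mechanism answers any $k$ linear queries with a number of users that is optimal up to a factor of $\log k$ and a logarithmic loss in accuracy. We show that this gap can be made exponentially smaller, but not by any factorization mechanism. Our results are for expected $\ell_\infty$ error, finite universes, and pure privacy with $\eps\le1$.
\begin{itemize}
\item We prove a lower bound in terms of a strengthening of the approximate $\gamma_2$ norm by spreading constraints. For every workload and every number of users, it determines the optimal error within a factor of $O((\log\log k)^{3/2})$. On some workloads it is off by $\Omega(\log\log k)$. The matching mechanism collects the same kind of reports as a factorization mechanism and decodes them nonlinearly. It is not computationally efficient.
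\item We construct counting queries on which, at small constant accuracy, every mechanism that adds up the users' reports needs $\Omega(\log k)$ times the optimal number of users. For constant $\eps$, such mechanisms can need quadratically many users. Up to a constant factor in accuracy, they never need more.
\end{itemize}
\end{abstract}

\section{Introduction}

In the local model of differential privacy~\cite{DMNS06,KLNRS08}, users randomize their own records before sending them to an untrusted server. A basic task for the server is to estimate a \emph{workload} of $k$ linear queries, that is, the averages of $k$ given functions of a record. The number of users required depends heavily on the workload.

For non-interactive mechanisms and $\ell_\infty$ error, Edmonds, Nikolov, and Ullman~\cite{ENU20} expressed this number through the approximate $\gamma_2$ norm of the workload. Their upper bound comes from a \emph{factorization mechanism}, in which the server applies a linear map to the average report. It exceeds their lower bound by a factor of $\log k$, which comes from a union bound over the queries.

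This factor can be the entire cost of the problem. A histogram with $k$ bins has $\gamma_2$ norm $1$ and requires $\Theta(\log k)$ users at constant privacy and accuracy~\cite{BS15}. For exponentially large workloads the factor is polynomial in the dimension. We therefore ask:
\begin{quotation}
\noindent\emph{Which property of a workload decides how much of the $\log k$ factor must be paid, and does some factorization mechanism always pay the right amount?}
\end{quotation}

Later work extended the lower bound of~\cite{ENU20} to agnostic learning~\cite{ENP22} and pairwise statistics~\cite{GKKMS}, and characterized unbiased mechanisms under $\ell_p$ error~\cite{NT24}. The bounds for learning and for $p=\infty$ have the same gap. For average error, instance-optimal bounds at constant accuracy appear in~\cite{BBNS19}. We know of no earlier characterization of $\ell_\infty$ error for all workloads with a gap smaller than that of~\cite{ENU20}. We give two answers.
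\begin{enumerate}
\item Up to $\log\log k$ factors, the optimal error is determined by how well the universe embeds in a Euclidean ball so that any $N$ distributions with pairwise different answers have variance $\Omega(\log N)$.
\item Factorization mechanisms can lose the full factor of $\log k$, however the factorization and the noise are chosen.
\end{enumerate}

\subsection{Background: Workloads and Factorization Mechanisms}

\mypar{Queries and error} A workload $Q$ is a set of $k$ real functions on a finite universe $\X$, with matrix $W=(q(x))_{q\in Q,x\in\X}$. Let $\Delta$ be the set of distributions on $\X$. A dataset $X\in\X^n$ has an empirical distribution $\mu_X\in\Delta$ and true answers $W\mu_X$. The \emph{error} of a mechanism $\mathcal M$ is
\[
\max_{X\in\X^n}\E\|\mathcal M(X)-W\mu_X\|_\infty .
\]
Let $\err_\eps(Q,n)$ be the infimum of the error over non-interactive $\eps$-locally private ($\eps$-LDP) mechanisms with $n$ users. Let $\samp_\eps(Q,\alpha)$ be the least $n\geq1$ for which some such mechanism has error at most $\alpha$.

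\mypar{Factorization} The norm $\gamma_2(W)$ is the minimum of $\|R\|_{2\to\infty}\|A\|_{1\to2}$ over factorizations $W=RA$. The two factors are the largest Euclidean norm of a row of $R$ and of a column of $A$. The approximate norm $\gamma_2(W,\alpha)$ minimizes $\gamma_2$ over matrices within $\alpha/2$ of $W$ in every entry. In the associated mechanism, a user with record $x$ reports a noisy copy of the column $Ae_x$, and the server multiplies the average by $R$. It is shown in~\cite{ENU20} that
\begin{equation}\label{eq:enu}
\samp_\eps(Q,\alpha)=O\Big(\frac{\gamma_2(W,\alpha/2)^2\log k}{\eps^2\alpha^2}\Big),
\qquad
\samp_\eps(Q,\alpha')=\Omega\Big(\frac{\gamma_2(W,\alpha)^2}{\eps^2\alpha^2}\Big).
\end{equation}
The lower bound holds for some $\alpha'=\Omega(\alpha/\log(1/\alpha))$, provided that the queries are bounded by $1$ and the norm is sufficiently large.

\subsection{Our Results}

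\subsubsection{A Characterization up to $\log\log k$ Factors}

Call a nonempty finite set $P\subseteq\Delta$ \emph{$\alpha$-separated} if $\|W(\mu-\mu')\|_\infty\ge\alpha$ for all distinct $\mu,\mu'\in P$. Let $\bar\mu$ be the average of $P$. For a matrix $A$ with columns indexed by $\X$, put
\[
\Var_A(P)=\frac1{|P|}\sum_{\mu\in P}\|A(\mu-\bar\mu)\|_2^2 .
\]

\begin{definition}
The matrix $A$ is \emph{$\alpha$-spreading} for $W$ if $\Var_A(P)\ge\alpha^2\ln|P|$ for every $\alpha$-separated set $P$. Define
\[
\gsp(W,\alpha)=\min\{\|A\|_{1\to2}: A\text{ is $\alpha$-spreading for }W\}.
\]
\end{definition}

This is a semidefinite program in $A^\top A$ with one linear constraint for each $P$. Separated sets have bounded size, so a large multiple of the identity is feasible, and the minimum is attained by compactness. The name is borrowed from the spreading metrics of~\cite{ENRS00}.

The constraints with $|P|=2$ already give $\gamma_2(W,\alpha)\le2\gsp(W,\alpha)+\max_{q,x}|q(x)|$ (Lemma~\ref{lm:pairs}). Larger sets detect the missing logarithm. For a histogram and $\alpha\le1$, fix a bin $x_0$. The $k$ distributions $(1-\alpha)e_{x_0}+\alpha e_x$ then show that $\gsp(W,\alpha)^2\ge\ln k$.

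\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that the following holds. Let $Q$ be any workload of $k$ queries, let $\eps\in(0,1]$ and $\alpha>0$, and set $n^*=\gsp(W,\alpha)^2/(\eps^2\alpha^2)$. Then, for every integer $m\ge1$,
\[
\samp_\eps(Q,\alpha/300)\ge\frac{n^*}{25}
\qquad\text{and}\qquad
\samp_\eps(Q,5m\alpha)\le1+Cm(\ln3k)^{1/m}\,n^* .
\]
\end{theorem}

For constant $m$, both losses in~\eqref{eq:enu} shrink. The factor in the number of users becomes $(\log k)^{1/m}$, and the factor in accuracy becomes a constant. Taking $m\approx\log\log k$ gives a statement at a fixed number of users, which needs no assumption on how $\gsp$ varies with $\alpha$.

\begin{corollary}\label{cor:error}
For every workload, every $\eps\in(0,1]$ and every $n\ge1$,
\[
\Omega(\psi)\le\err_\eps(Q,n)\le O\big((\ln\ln16k)^{3/2}\,\psi\big),
\quad\text{where}\quad
\psi=\inf_{\alpha>0}\Big(\alpha+\frac{\gsp(W,\alpha)}{\eps\sqrt n}\Big).
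\]
\end{corollary}

\begin{remark}
There are workloads with $\err_\eps(Q,n)=\Omega(\psi\log\log k)$ for all large $n$ (Proposition~\ref{prop:loglog}). So the best exponent in Corollary~\ref{cor:error} lies between $1$ and $3/2$; we do not determine it.
\end{remark}

\begin{remark}
Our proofs give the same bounds when the records are drawn independently from an unknown $\mu$ and the goal is to estimate $W\mu$. Unlike the results of~\cite{ENU20}, they are only information-theoretic: we give no polynomial-time algorithm for computing $\gsp$ or for running the server.
\end{remark}

\subsubsection{The Price of Linear Decoding}

Call a local mechanism \emph{additive} if each report is a vector in $\R^k$ and the output is the sum of the reports. This class contains all factorization mechanisms, with any bias, any offset and any private noise. It also contains the optimized linear mechanisms of~\cite{MMMM20}.

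\begin{theorem}\label{thm:additive}
Let $\eps\in(0,1]$.
\begin{enumerate}
\item For every power of two $t\ge2$ and every integer $K$ with $t\le K\le2^{t^2}$, there is a workload $Q$ of $k=Kt^3(t-1)$ queries with values in $\{0,1\}$ such that:
\begin{itemize}
\item $\samp_\eps(Q,\alpha)\le C_\alpha t^2/\eps^2$ for every $\alpha>0$, where $C_\alpha$ depends only on $\alpha$;
\item every additive $\eps$-LDP mechanism with error at most $1/1600$ has at least $t^2\ln k/(5\eps^2)$ users.
\end{itemize}
\item For any workload, if some $\eps$-LDP mechanism has error at most $\alpha$ with $n$ users, then an additive one has error $O(\alpha)$ with $O(n\cdot\min\{\ln2k,\ 1+\eps^2n\})$ users.
\end{enumerate}
\end{theorem}

Thus the factor $\log k$ in the optimality theorem of~\cite{ENU20} cannot be reduced by a sharper analysis or a better factorization. With $K=2^{t^2}$ and constant $\eps$ and $\alpha\le1/1600$, the first part separates $n$ users from $\Omega(n^2)$. The second part shows that this is the largest separation possible, up to a constant factor in accuracy.

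\subsection{Techniques}

\mypar{The lower bound} Any local mechanism defines a matrix $A$ such that $\|A(\mu-\nu)\|_2^2$ bounds the KL-divergence between its transcripts on $\mu$ and on $\nu$. This is the $\chi^2$ calculation of~\cite{DJW18,ENU20}. If the mechanism is accurate, Fano's inequality shows that a multiple of $A$ is spreading.

\mypar{Why the lower bound is nearly tight} Local packing bounds are classically tight when the loss is the metric that governs testing~\cite{LC73,Bir83}; see~\cite{Ney22} for convex sets in Gaussian noise. Here the loss $\|W\cdot\|_\infty$ and the testing metric $\|A\cdot\|_2$ are unrelated. For one query, pairs of distributions suffice and linear estimators are near-optimal~\cite{Don94}. General norms are treated in~\cite{JN20} with logarithmic losses.

We show that, near any base point $\nu$, every query is a combination of a short list of queries plus a nearly constant residual. By convexity, the residual is bounded on all of $\Delta$, from above and from below, by affine functions of $A\mu$ with small slope. The two bounds nearly meet at $\nu$ but may be far apart elsewhere. The server cannot in general learn a single base point at which they nearly meet on the true data.

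Instead, the server reads the reports one at a time and forecasts a base point before each. Calibrated forecasts make the bounds tight \emph{on average}, for all queries at once, at a cost independent of the dimension. The listed queries are then estimated recursively from later reports. Each level divides the logarithm of the number of queries by $(\ln 3k)^{1/m}$, as in a chaining argument.

Our forecaster uses Hart's minimax argument for calibration (see~\cite{FV98}) with exponential weights, as in online multicalibration~\cite{GJNPR22}. Averaging linearizations chosen from past data is also the idea behind online one-step estimators~\cite{LvdL16}.

\mypar{Additive mechanisms} In our example, any one dataset makes only a constant number of queries hard. The server can find them from coarse histograms and pay for a union bound over these alone. An additive mechanism cannot exploit this, because it remains accurate on \emph{signed} combinations of records, where the coarse histograms cancel.

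\section{Preliminaries}

\subsection{Norms and probability}

For $h\in\R^\X$ and $q:\X\to\R$, write $q(h)=\sum_xq(x)h(x)$. We use the minimax theorem for bi-affine functions on compact convex sets.

A random vector $Z$ is \emph{$\sigma$-subgaussian} if $\E e^{\ip rZ}\le e^{\sigma^2\|r\|_2^2/2}$ for all $r$; in particular it has mean zero. The maximum of $N$ real $\sigma$-subgaussian variables, independent or not, has expectation at most $\sigma\sqrt{2\ln N}$. By Hoeffding's lemma, if $Z\in[-\sigma,\sigma]$ then $Z-\E Z$ is $\sigma$-subgaussian.

Let $V$ be uniform on $N\ge2$ values, and suppose that $V$ can be guessed from $Z$ with failure probability at most $1/20$. For any distribution $\pi$, Fano's inequality gives
\begin{equation}\label{eq:fano}
\tfrac12\ln N\le0.95\ln N-0.2\le I(V;Z)\le\E_V\,\KL(\mathrm{law}(Z\mid V)\,\|\,\pi).
\end{equation}

\subsection{Local differential privacy}

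In an $\eps$-LDP mechanism, user $i$ with record $x$ sends one report drawn from a distribution $\pi_{i,x}$, independently of the other users. We require $\pi_{i,x}\le e^\eps\pi_{i,x'}$ for all $x,x'$. The server outputs a possibly randomized function of the \emph{transcript}, the list of all reports. Throughout, $\eps\in(0,1]$.

Fix a record $x_0$ and define
\begin{equation}\label{eq:g}
g_{i,x}=\frac{d\pi_{i,x}}{d\pi_{i,x_0}}-1,
\qquad\text{so that}\qquad |g_{i,x}|\le(e-1)\eps\le2\eps .
\end{equation}

\begin{lemma}[\cite{BBNS19}, building on \cite{DJW18}]\label{lm:randomizer}
For every $d$ there is an $\eps$-differentially private randomizer that maps each $v$ in the Euclidean unit ball of $\R^d$ to a vector $Y$ such that $Y-v$ is $O(1/\eps)$-subgaussian.
\end{lemma}

\section{Characterizing Non-Interactive Local DP}

In this section we prove Theorem~\ref{thm:main}. We first turn a spreading matrix into a factorization around each base point. We then show how to choose the base points, and assemble the mechanism. The lower bound comes last.

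\subsection{Factorizations from Spreading Constraints}

The constraints for pairs yield an ordinary approximate factorization.

\begin{lemma}\label{lm:pairs}
Let $A$ be $\alpha$-spreading. Then $\|W(\mu-\nu)\|_\infty\le\max\{\alpha,\|A(\mu-\nu)\|_2\}$ for all $\mu,\nu\in\Delta$. Moreover, for each $q\in Q$ there is a vector $r_q$ with $\|r_q\|_2\le1$ such that the numbers $q(x)-\ip{r_q}{Ae_x}$, $x\in\X$, lie in an interval of length $\alpha$. Consequently, $\gamma_2(W,\alpha)\le2\gsp(W,\alpha)+\max_{q,x}|q(x)|$.
\end{lemma}
\begin{proof}
Suppose $\|W(\mu-\nu)\|_\infty=\lambda\alpha$ with $\lambda\ge1$. The pair $\{\nu,\nu+(\mu-\nu)/\lambda\}$ is $\alpha$-separated, so $\|A(\mu-\nu)\|_2^2/(4\lambda^2)\ge\alpha^2\ln2$. This proves the first claim, which implies
\[
\max_{h\in\Delta-\Delta}\ \min_{\|r\|_2\le1}\ \big(q(h)-\ip r{Ah}\big)\le\alpha .
\]
Exchanging the maximum and minimum gives $r_q$. Let $R$ have rows $r_q$, and let $a_q$ be the midpoint of the range of $q(x)-\ip{r_q}{Ae_x}$. Then $RA+a\mathbf 1^\top$ is within $\alpha/2$ of $W$ in every entry. Since $|a_q|\le\max_x|q(x)|+\|A\|_{1\to2}$, the last claim follows from the triangle inequality for $\gamma_2$.
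\end{proof}

The constraints for larger sets let us shorten the vectors $r_q$. In exchange, we must fix a base point and set aside a list of queries.

\begin{lemma}[Local factorization]\label{lm:local}
Let $A$ be $\alpha$-spreading, $\nu\in\Delta$ and $H\ge1$. Put $\rho=\alpha\sqrt{H/2}$ and $B=\{\mu\in\Delta:\|A(\mu-\nu)\|_2\le\rho\}$. There is a list $S\subseteq Q$ with $|S|\le e^H$, empty if $H=1$, such that every $q\in Q$ can be written as
\[
q=f_q+\sum_{s\in S}c_{q,s}\,s,\qquad\sum_{s\in S}|c_{q,s}|\le1,
\]
with the following properties.
\begin{enumerate}
\item $|f_q(\mu-\mu')|\le4\alpha$ for all $\mu,\mu'\in B$.
\item There are vectors $r_q^+,r_q^-$ of norm at most $6/\sqrt H$ such that
\[
\pm f_q(\mu-\nu)\le4\alpha+\ip{r_q^\pm}{A(\mu-\nu)}\qquad\text{for all }\mu\in\Delta .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Every $\alpha$-separated $P\subseteq B$ has $\alpha^2\ln|P|\le\Var_A(P)\le\rho^2$, so $|P|\le e^{H/2}$. Take a maximal such $P$. For each pair of distinct $p,p'\in P$, put in $S$ a query $s$ with $|s(p-p')|=\|W(p-p')\|_\infty$. Then $|S|\le e^H$. If $H=1$, then $|P|=1$ and $S$ is empty.

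Write $\|h\|_S=\max_{s\in S}|s(h)|$, with value $0$ if $S$ is empty. Given $\mu,\mu'\in B$, maximality provides $p,p'\in P$ whose answers are within $\alpha$ of those of $\mu,\mu'$. Hence
\[
\|W(\mu-\mu')\|_\infty\le\|W(p-p')\|_\infty+2\alpha=\|p-p'\|_S+2\alpha\le\|\mu-\mu'\|_S+4\alpha .
\]
For each $q\in Q$, it follows that
\[
\max_{h\in B-B}\ \min_{\|c\|_1\le1}\ \Big(q(h)-\sum_{s\in S}c_s\,s(h)\Big)\le4\alpha .
\]
By the minimax theorem, one coefficient vector $c$ works for every $h$. Since $B-B$ is symmetric, the first property follows.

Now let $\mu\in\Delta$ and $\lambda=\max\{1,\|A(\mu-\nu)\|_2/\rho\}$. The point $\nu+(\mu-\nu)/\lambda$ lies in $B$, so
\[
\pm f_q(\mu-\nu)\le4\alpha\lambda\le4\alpha+\frac6{\sqrt H}\|A(\mu-\nu)\|_2 .
\]
Write the last term as a maximum over vectors of norm at most $6/\sqrt H$. The minimax theorem, applied once for each sign, gives $r_q^\pm$.
\end{proof}

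\subsection{Forecasting the Base Point}

To use the second property, we need base points that make the inner products small. A \emph{test} is an arbitrary function $r$ from $\Delta$ to the space containing the columns of $A$.

\begin{lemma}\label{lm:forecast}
Let $r_1,\dots,r_N$, with $N\ge2$, be tests whose values have norm at most $R$. Let $\sigma\ge2\|A\|_{1\to2}$, with $R,\sigma>0$, and let $n\geq1$. There is a randomized rule that chooses $\nu_i\in\Delta$ after seeing $Y_1,\dots,Y_{i-1}$, with the following guarantee.

Suppose $(Y_i)$ is adapted to a filtration $(\mathcal F_i)$ that is independent of the rule's coins. Suppose $\mu_i\in\Delta$ is $\mathcal F_{i-1}$-measurable, and $Y_i-A\mu_i$ is $\sigma$-subgaussian given $\mathcal F_{i-1}$. Then
\[
\E\max_{\tau\le N}\frac1n\sum_{i=1}^n\ip{r_\tau(\nu_i)}{A(\mu_i-\nu_i)}\le5R\sigma\sqrt{\frac{\ln N}n}.
\]
\end{lemma}
\begin{proof}
Fix a finite $G\subseteq\Delta$ such that every $\mu\in\Delta$ has some $\nu\in G$ with $\|A(\mu-\nu)\|_2\le\sigma/\sqrt n$. Let $\eta=\sqrt{(\ln N)/n}\,/(R\sigma)$. The rule keeps the scores and potential
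\[
Z_{\tau,i}=\sum_{l\le i}\ip{r_\tau(\nu_l)}{Y_l-A\nu_l},\qquad\Phi_i=\sum_\tau e^{\eta Z_{\tau,i}} .
\]
At step $i$, let $w(\tau)=e^{\eta Z_{\tau,i-1}}/\Phi_{i-1}$ and $\bar r=\sum_\tau w(\tau)r_\tau$. Consider the finite game in which the rule picks $\nu\in G$, an opponent picks $x\in\X$, and the rule pays $\ip{\bar r(\nu)}{A(e_x-\nu)}$. Against a mixed strategy $\mu$, the point of $G$ nearest to $\mu$ pays at most $R\sigma/\sqrt n$. So some distribution on $G$ pays at most this much against every $\mu$. The rule draws $\nu_i$ from it with fresh coins.

Condition on $\mathcal F_{i-1}$ and the earlier forecasts. Draw $\tau\sim w$ independently, and let $D=\ip{r_\tau(\nu_i)}{A(\mu_i-\nu_i)}$. Then $|D|\le R\sigma$ and $\E D\le R\sigma/\sqrt n$. Averaging first over $Y_i$ and then applying Hoeffding's lemma to $D$ gives
\[
\E\frac{\Phi_i}{\Phi_{i-1}}\le e^{\eta^2R^2\sigma^2/2}\,\E e^{\eta D}\le\exp\Big(\frac{\eta R\sigma}{\sqrt n}+\eta^2R^2\sigma^2\Big).
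\]
Since $\Phi_0=N$, Jensen's inequality yields
\[
\E\max_\tau Z_{\tau,n}\le\frac{\ln\E\Phi_n}\eta\le R\sigma\sqrt n\,\big(1+2\sqrt{\ln N}\big).
\]
The sum in the statement equals $Z_{\tau,n}+\sum_i\ip{r_\tau(\nu_i)}{A\mu_i-Y_i}$. The increments of the second term are conditionally $R\sigma$-subgaussian, so its maximum over $\tau$ has expectation at most $R\sigma\sqrt{2n\ln N}$. Adding the two bounds and using $N\ge2$ proves the lemma.
\end{proof}

\subsection{The Recursive Mechanism}

\begin{theorem}\label{thm:upper}
For every workload, every $\alpha>0$ and all integers $m,n\ge1$, some $\eps$-LDP mechanism with $n$ users has error at most
\[
4m\alpha+O\Big(\frac{m^{3/2}(\ln3k)^{1/(2m)}\,\gsp(W,\alpha)}{\eps\sqrt n}\Big).
\]
\end{theorem}
\begin{proof}
Let $A$ be $\alpha$-spreading with $\|A\|_{1\to2}=\gamma=\gsp(W,\alpha)$. By Lemma~\ref{lm:pairs}, the constant output $We_{x_0}$ has error at most $\alpha+2\gamma$. This suffices if $\gamma=0$ or $n\le m$, so assume otherwise. Put
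\[
b=(\ln3k)^{1/m}\ge1,\qquad n_0=\Big\lfloor\frac n{m+1}\Big\rfloor\ge\frac n{4m}.
\]

\emph{The reports.} A user with record $x$ applies Lemma~\ref{lm:randomizer} to $Ae_x/\gamma$ and sends $\gamma$ times the result. Nothing else is sent, so the mechanism is $\eps$-LDP. The server puts the reports in uniformly random order $Y_1,\dots,Y_n$. It cuts the first $mn_0$ positions into consecutive blocks $I_m,I_{m-1},\dots,I_1$, in this order, each of size $n_0$.

\emph{The decoder.} For $1\le j\le m$, the procedure $\Est_j$ takes a nonempty $Q'\subseteq Q$ with $|Q'|\le\exp(b^j)$. For each $\nu\in\Delta$, let $S_\nu$, $f_{q,\nu}$, $c_{q,s,\nu}$ and $r^\pm_{q,\nu}$ be given by Lemma~\ref{lm:local} with $H=b^{j-1}$.
\begin{enumerate}
\item Run the rule of Lemma~\ref{lm:forecast} on block $I_j$, with the $2|Q'|$ tests $\nu\mapsto r^\pm_{q,\nu}$, $q\in Q'$. This produces forecasts $\nu_i$ for $i\in I_j$.
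\item For each $i\in I_j$ with $S_{\nu_i}\ne\emptyset$, call $\Est_{j-1}(S_{\nu_i})$. This produces an estimate $\hat s_i$ of each $s\in S_{\nu_i}$.
\item For each $q\in Q'$, return
\[
\hat q=\frac1{n_0}\sum_{i\in I_j}\Big(f_{q,\nu_i}(\nu_i)+\sum_{s\in S_{\nu_i}}c_{q,s,\nu_i}\,\hat s_i\Big).
\]
\end{enumerate}
The lists have size at most $\exp(b^{j-1})$ and are empty when $j=1$, so the recursion is well defined. All calls at one level read the same block, each with its own coins. The server outputs $\Est_m(Q)$, which is allowed because $\exp(b^m)=3k$.

\emph{The noise.} Let $\mu=\mu_X$. Let $\mathcal F_i$ record the identities and reports of the users in the first $i$ positions. Let $\mu_i$ be the empirical distribution of the records in positions $i,\dots,n$. Given $\mathcal F_{i-1}$, the record in position $i$ has distribution $\mu_i$. By Lemma~\ref{lm:randomizer} and Hoeffding's lemma, $Y_i-A\mu_i$ is conditionally $\sigma$-subgaussian for $\sigma=C_0\gamma/\eps$, where $C_0\geq2$ is an absolute constant. The rule is run with this $\sigma$.

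For $i\le mn_0$, the vector $A\mu_i$ is the mean of at least $n_0$ vectors of norm at most $\gamma$, sampled without replacement from a population with mean $A\mu$. Hence
\begin{equation}\label{eq:sampling}
\E\|A(\mu-\mu_i)\|_2\le\gamma/\sqrt{n_0}.
\end{equation}

\emph{The error.} Let $\delta_j$ be the supremum of $\E\max_{q\in Q'}|\hat q-q(\mu)|$ over all admissible random inputs $Q'$ to $\Est_j$ that are determined by the reports before $I_j$ and by independent coins. Set $\delta_0=0$, and count an empty input as having error zero. The decomposition of Lemma~\ref{lm:local} gives
\[
q(\mu)-\hat q=\frac1{n_0}\sum_{i\in I_j}f_{q,\nu_i}(\mu-\nu_i)+\frac1{n_0}\sum_{i\in I_j}\sum_{s\in S_{\nu_i}}c_{q,s,\nu_i}\big(s(\mu)-\hat s_i\big).
\]
For all $q$ at once, the second term has absolute value at most the average over $i$ of $\max_{s\in S_{\nu_i}}|s(\mu)-\hat s_i|$. Each list $S_{\nu_i}$ is determined before block $I_{j-1}$ begins. By linearity of expectation, this average has expectation at most $\delta_{j-1}$. No independence between the recursive calls is needed.

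By Lemma~\ref{lm:local}, the first term, taken with the sign $\pm$, is at most
\[
4\alpha+\frac1{n_0}\sum_{i\in I_j}\ip{r^\pm_{q,\nu_i}}{A(\mu_i-\nu_i)}+\frac1{n_0}\sum_{i\in I_j}\ip{r^\pm_{q,\nu_i}}{A(\mu-\mu_i)} .
\]
The tests have norm at most $R=6\,b^{-(j-1)/2}\le6$, and $\ln(2|Q'|)\le2b^j$. Apply Lemma~\ref{lm:forecast} to the middle sum, conditionally on $Q'$ and on everything before $I_j$. Apply~\eqref{eq:sampling} to the last sum. We obtain
\[
\delta_j\le\delta_{j-1}+4\alpha+30\sigma\sqrt{\frac{2b}{n_0}}+\frac{6\gamma}{\sqrt{n_0}}\le\delta_{j-1}+4\alpha+50\sigma\sqrt{\frac b{n_0}} .
\]
Summing over $j\le m$ and using $n_0\ge n/(4m)$ completes the proof.
\end{proof}

For independent samples from $\mu$, the same proof applies with $\mu_i=\mu$.

\subsection{The Information in a Transcript}

Write $\mathcal T(\mu)$ for the distribution of the transcript when the records are independent samples from $\mu$.

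\begin{lemma}\label{lm:kl}
For every $\eps$-LDP mechanism with $n$ users, there is a matrix $A$ with $\|A\|_{1\to2}\le3\eps\sqrt n$ such that $\KL(\mathcal T(\mu)\|\mathcal T(\nu))\le\|A(\mu-\nu)\|_2^2$ for all $\mu,\nu\in\Delta$.
\end{lemma}
\begin{proof}
Let $g_{i,\mu}=\sum_x\mu(x)g_{i,x}$. Under $\mu$, report $i$ has density $1+g_{i,\mu}\ge1/e$ with respect to $\pi_{i,x_0}$. The reports are independent, and KL-divergence is at most $\chi^2$-divergence. So
\[
\KL(\mathcal T(\mu)\|\mathcal T(\nu))\le\sum_i\int\frac{(g_{i,\mu}-g_{i,\nu})^2}{1+g_{i,\nu}}\,d\pi_{i,x_0}\le e\sum_i\|g_{i,\mu}-g_{i,\nu}\|_{L_2(\pi_{i,x_0})}^2 .
\]
Take the columns of $A$ to be the vectors $\sqrt e\,(g_{i,x})_{i\le n}$, written in an orthonormal basis of their span. By~\eqref{eq:g}, their norms are at most $\sqrt e\,(e-1)\eps\sqrt n\le3\eps\sqrt n$.
\end{proof}

Error is defined against the dataset, so we must also control the sampling error. The next lemma, proved in Appendix~\ref{ap:compare}, lets us do so with no condition on $n$.

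\begin{lemma}\label{lm:compare}
Let $(Y_i)$ and $(Y_i')$ be two finite sequences, each consisting of independent integrable random vectors. Suppose $\mathrm{law}(Y_i)\ge\theta\cdot\mathrm{law}(Y'_i)$ for all $i$, where $0<\theta<1$. Then, for every norm and every fixed vector $c$,
\[
\E\Big\|\sum_i(Y_i'-\E Y_i')\Big\|\le\frac2\theta\,\E\Big\|\sum_iY_i-c\Big\| .
\]
\end{lemma}

\begin{lemma}\label{lm:population}
If an $\eps$-LDP mechanism $\mathcal M$ has error at most $\beta$, then $\E_{X\sim\mu^n}\|\mathcal M(X)-W\mu\|_\infty\le7\beta$ for every $\mu\in\Delta$.
\end{lemma}
\begin{proof}
Condition on the transcript and the server's coins. The records remain independent, and by Bayes' rule each has conditional distribution at least $\mu/e$. Apply Lemma~\ref{lm:compare} to the vectors $We_{x_i}/n$, with $\theta=1/e$ and $c=\mathcal M(X)$. Averaging over the conditioning gives $\E\|W\mu_X-W\mu\|_\infty\le2e\beta$. Finally, $1+2e\le7$.
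\end{proof}

\subsection{Lower Bound from Separated Sets}

\begin{theorem}\label{thm:lower}
If an $\eps$-LDP mechanism with $n$ users has error at most $\alpha/300$, then $\gsp(W,\alpha)\le5\alpha\eps\sqrt n$.
\end{theorem}
\begin{proof}
Take $A$ from Lemma~\ref{lm:kl}, and let $P$ be $\alpha$-separated with $|P|\ge2$. Draw $\mu\in P$ uniformly and run the mechanism on samples from $\mu$. Guess the element of $P$ whose answers are nearest to the output. The guess is correct whenever the output is at distance less than $\alpha/2$ from $W\mu$. By Lemma~\ref{lm:population} and Markov's inequality, it fails with probability at most $14/300<1/20$. So~\eqref{eq:fano} gives
\[
\tfrac12\ln|P|\le\frac1{|P|}\sum_{\mu\in P}\KL(\mathcal T(\mu)\|\mathcal T(\bar\mu))\le\Var_A(P).
\]
Hence $\sqrt2\,\alpha A$ is $\alpha$-spreading, and its columns have norm at most $3\sqrt2\,\alpha\eps\sqrt n$.
\end{proof}

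\begin{proof}[Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:error}]
The lower bound on $\samp_\eps$ is Theorem~\ref{thm:lower} rearranged. For the upper bound, the second term in Theorem~\ref{thm:upper} is at most $m\alpha$ once $n\ge Cm(\ln3k)^{1/m}n^*$.

For the corollary, let $\beta>\err_\eps(Q,n)$. Theorem~\ref{thm:lower} with $\alpha=300\beta$ gives $\psi\le1800\beta$. Conversely, apply Theorem~\ref{thm:upper} with $m=\lceil\ln\ln16k\rceil$, so that $(\ln3k)^{1/m}\le e$, and take the infimum over $\alpha$.
\end{proof}

\section{The Limits of Additive Mechanisms}

In this section we prove Theorem~\ref{thm:additive}, beginning with its second part.

\subsection{An Upper Bound for Every Workload}

Suppose some mechanism has error at most $\alpha$ with $n$ users, and put $\alpha'=300\alpha$. Theorem~\ref{thm:lower} gives an $\alpha'$-spreading $A$ with $\gamma=\|A\|_{1\to2}\le5\alpha'\eps\sqrt n$. Apply Lemma~\ref{lm:local} with any $\nu$ and $H=1+200\eps^2n$. Then $\rho\ge2\gamma$, so $B=\Delta$. We get a list $S$ with $|S|\le\min\{k,e^H\}$, and each $f_q$ takes values in an interval of length $4\alpha'$.

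With $r_s$ from Lemma~\ref{lm:pairs}, put $\tilde r_q=\sum_{s\in S}c_{q,s}r_s$. The numbers $q(x)-\ip{\tilde r_q}{Ae_x}$ lie in an interval of length $5\alpha'$; call its midpoint $a_q$. Let $n'$ users report $Ae_x$ using Lemma~\ref{lm:randomizer}, and let $\bar Y$ be their average report. Answer $q$ by $a_q+\ip{\tilde r_q}{\bar Y}$.

Each user can compute their own share of this output, so the mechanism is additive. On any dataset $X$, its expected error is at most
\[
\tfrac52\alpha'+\E\max_{s\in S}|\ip{r_s}{\bar Y-A\mu_X}|\le\tfrac52\alpha'+O\Big(\frac{\gamma\sqrt{\ln(|S|+2)}}{\eps\sqrt{n'}}\Big).
\]
This is $O(\alpha)$ for $n'=n\lceil\ln(|S|+2)\rceil$, which proves the second part of Theorem~\ref{thm:additive}.

\subsection{A Workload with Few Hard Queries per Dataset}

Let $\F$ be the field with $t$ elements, and let $\chi:\F\to\{\pm1\}$ be a nontrivial additive character. A record $(\kappa,u,v,z)\in[K]\times\F^3$ consists of a \emph{key} $\kappa$, a \emph{point} $(u,v)$, and a value $z$.

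For each $a=(a_0,a_1,a_2,a_3)\in\F^4$ with $a_3\ne0$, let $p_a(u)=a_0+a_1u+a_2u^2+a_3u^3$. Call the graph of $p_a$ a \emph{curve}. Each curve has $t$ points, and two distinct curves share at most three. For each key $\kappa$ and each such $a$, the workload contains the query
\[
q_{\kappa,a}(\kappa',u,v,z)=\mathbf 1\big[\kappa'=\kappa,\ v=p_a(u),\ \chi(a_2u+a_3z)=1\big].
\]
There are $k=Kt^3(t-1)\le K^5$ queries.

\begin{lemma}\label{lm:nonlinear}
For every $\alpha>0$, this workload has $\samp_\eps(Q,\alpha)\le C_\alpha t^2/\eps^2$.
\end{lemma}
\begin{proof}
Each user applies Lemma~\ref{lm:randomizer} three times independently, with privacy $\eps/3$ each time. The inputs are the indicator vectors of $\kappa$, of $(\kappa,u,v)$, and of the whole record. The server obtains three normalized histograms with independent $\sigma$-subgaussian errors, where $\sigma=O(1/(\eps\sqrt n))$. With $L=\lceil6/\alpha\rceil$, it proceeds as follows, selecting all items whenever too few exist.
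\begin{enumerate}
\item Select the $L$ keys of largest estimated mass in the first histogram. Answer $0$ to all queries with other keys.
\item For each selected key, call the $L^2$ points of largest estimated mass in the second histogram \emph{heavy}, and the others \emph{light}. The \emph{light mass} of a curve is the mass of its light points under this key. List the $L$ curves of largest estimated light mass.
\item Answer the remaining queries by summing entries of the third histogram. If the curve is listed, sum over all records that satisfy the query. Otherwise, sum only over those whose point is heavy.
\end{enumerate}

Let $E_1$ be the largest error in the mass of a key. Among selected keys, let $E_2$ and $E_3$ be the largest errors in the mass of a point and of a whole curve. Let $E_4$ be the largest absolute noise in a sum from step 3. The selected keys are independent of the second histogram, and all selections are independent of the third. Therefore
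\begin{align*}
\E E_1&=O(\sigma\sqrt{\ln K}),\qquad \E E_2+\E E_3=O\big(\sigma\sqrt{t\ln(Lt)}\big),\\
\E E_4&=O\big(\sigma t\sqrt{\ln2L}+\sigma L\sqrt{t\ln(Lt)}\big).
\end{align*}
For the last bound, there are at most $L^2$ listed queries, each using at most $t^2$ entries. There are at most $Lt^4$ others, each using at most $L^2t$ entries. As $\ln K\le t^2$, all four expectations are $O_L(\sigma t)$.

It remains to bound the discarded mass. Suppose items are selected by estimates with error at most $E$. Then an unselected item has true value at most $2E$ plus the smallest true value of a selected item. Thus an unselected key has mass at most $1/L+2E_1$, and a light point has mass at most $\theta=1/L^2+2E_2$.

Under a selected key, the light masses of any $L$ curves sum to at most $1+3\binom L2\theta$. So one of them is at most $1/L+2L\theta$. Light masses are estimated within $E_3+L^2E_2$. Every unlisted curve therefore has light mass at most
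\[
3/L+4LE_2+2(E_3+L^2E_2).
\]
The total expected error is at most $3/L+O_L(\sigma t)$. This is at most $\alpha$ for some $n=O_\alpha(t^2/\eps^2)$.
\end{proof}

\subsection{Lower Bound from Signed Inputs}

Let $h_{\kappa,a}\in\R^\X$ have entry $\chi(a_2u+a_3z)/(4t^2)$ at each record $(\kappa,u,p_a(u),z)$, and zero elsewhere. Since $a_3\ne0$, its entries sum to zero and $q_{\kappa,a}(h_{\kappa,a})=1/8$. Also $\|h_{\kappa,a}\|_1=1/4$, and all queries with other keys vanish on $h_{\kappa,a}$.

\begin{lemma}\label{lm:orthogonal}
For every key $\kappa$ and every $g:\X\to[-1,1]$,
\[
\E_a\ip g{h_{\kappa,a}}^2\le\frac1{16\,t(t-1)},
\]
where $a$ is uniform subject to $a_3\neq0$.
\end{lemma}
\begin{proof}
Let $\hat g(u,v,y)=\E_z[g(\kappa,u,v,z)\chi(yz)]$. Then
\[
\ip g{h_{\kappa,a}}=\frac1{4t}\sum_{u\in\F}\chi(a_2u)\,\hat g(u,p_a(u),a_3).
\]
Expand the square. For $u\ne u'$ and fixed $a_2,a_3$, the pair $(p_a(u),p_a(u'))$ is uniform on $\F^2$. After averaging over $a_0,a_1$, the cross term depends on $a_2$ only through $\chi(a_2(u+u'))$, so its mean is zero. By Parseval's identity, each of the $t$ diagonal terms has mean $\E_{v,a_3}\hat g(u,v,a_3)^2\le1/(t-1)$.
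\end{proof}

\begin{proof}[Proof of the first part of Theorem~\ref{thm:additive}]
Lemma~\ref{lm:nonlinear} gives the upper bound. For the lower bound, consider an additive mechanism with $n$ users and error at most $\alpha=1/1600$. For $h=h_{\kappa,a}$, define
\[
\pi_{i,h}=\pi_{i,x_0}+\sum_xh(x)\,\pi_{i,x}.
\]
Because $h$ sums to zero, this measure has total mass one and density $1+\sum_xh(x)g_{i,x}$ with respect to $\pi_{i,x_0}$. By~\eqref{eq:g}, the density lies in $[1/2,3/2]$. So $\pi_{i,h}$ is a probability distribution, even though $e_{x_0}+h$ need not be one.

Let $Z$ be the sum of independent reports drawn from the $\pi_{i,h}$. Let $M(x)$ be the mechanism's expected output when all users hold $x$, so that $\|M(x)-We_x\|_\infty\le\alpha$. Additivity gives
\[
\E Z=M(x_0)+\sum_xh(x)M(x),
\]
which is within $5\alpha/4$ of $We_{x_0}+Wh$. Since $\pi_{i,x_0}\ge\frac23\pi_{i,h}$, Lemma~\ref{lm:compare} with $c=We_{x_0}$ gives $\E\|Z-\E Z\|_\infty\le3\alpha$. Hence
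\[
\E\|Z-We_{x_0}-Wh\|_\infty\le5\alpha .
\]
When this norm is below $1/16$, every largest coordinate of $Z-We_{x_0}$ has key $\kappa$. We can therefore recover $\kappa$ with failure probability at most $80\alpha=1/20$.

Now draw $(\kappa,a)$ uniformly. Apply~\eqref{eq:fano} with $V=\kappa$ and $\pi=\prod_i\pi_{i,x_0}$, then use convexity of KL-divergence and bound it by $\chi^2$-divergence. This gives
\[
\tfrac12\ln K\le\sum_{i=1}^n\int\E_{\kappa,a}\Big(\sum_xh_{\kappa,a}(x)\,g_{i,x}\Big)^2d\pi_{i,x_0}\le\frac{n\,(2\eps)^2}{16\,t(t-1)},
\]
where the last step uses~\eqref{eq:g} and Lemma~\ref{lm:orthogonal}. Thus $n\ge2t(t-1)\ln K/\eps^2\ge t^2\ln k/(5\eps^2)$.
\end{proof}

\appendix

\section{Comparing Sums of Independent Vectors}\label{ap:compare}

\begin{proof}[Proof of Lemma~\ref{lm:compare}]
By the hypothesis on the laws, we may write $Y_i=\xi_iY_i'+(1-\xi_i)Y_i''$. Here $\xi_i\in\{0,1\}$ has mean $\theta$, and all the variables on the right are independent. Let $\tilde Y_i=\xi_i\E Y_i'+(1-\xi_i)Y_i''$. Jensen's inequality over the $Y'_i$ gives $\E\|\sum_i\tilde Y_i-c\|\le\E\|\sum_iY_i-c\|$. By the triangle inequality,
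\[
\E\Big\|\sum_i\xi_i(Y_i'-\E Y_i')\Big\|=\E\Big\|\sum_i(Y_i-\tilde Y_i)\Big\|\le2\,\E\Big\|\sum_iY_i-c\Big\| .
\]
By Jensen's inequality over the $\xi_i$, the left side is at least $\theta\,\E\|\sum_i(Y'_i-\E Y'_i)\|$.
\end{proof}

\section{The Spreading Bound Can Lose $\log\log k$}

The following example reflects the familiar gap between single-scale and chaining bounds for Gaussian processes.

\begin{proposition}\label{prop:loglog}
Let $m\ge1$ and $D=\sum_{l=1}^m4^l$. There is a workload of $k=2^D$ queries such that $\gsp(W,\alpha)=O(1)$ for all $\alpha>0$, and $\err_\eps(Q,n)=\Omega(m/(\eps\sqrt n))$ whenever $\eps^2n\ge D^2$. In this range, $\err_\eps(Q,n)=\Omega(\psi\log\log k)$.
\end{proposition}
\begin{proof}
Records are triples $(l,i,y)$ with $l\in[m]$, $i\in[4^l]$ and $y\in\{\pm1\}$. For each $s\in\{\pm1\}^D$, include the query $q_s(l,i,y)=4^{-l}s_{l,i}\,y$. Define $A_0$ by $A_0e_{(l,i,y)}=y\,e_{l,i}$. If $v=A_0h$ has blocks $v_l\in\R^{4^l}$, then
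\begin{equation}\label{eq:blocks}
\|Wh\|_\infty=\sum_l4^{-l}\|v_l\|_1\le\|v\|_*\le\|v\|_2,
\quad\text{where}\quad\|v\|_*=\sum_l2^{-l}\|v_l\|_2 .
\end{equation}

\emph{The spreading bound.} Let $P$ be $\alpha$-separated with $|P|\ge2$, and let $V=\Var_{A_0}(P)$. The points $A_0\mu$, $\mu\in P$, have pairwise distances at least $\alpha$, so $V\ge\alpha^2/4$. At least half of them lie within $R=\sqrt{2V}$ of their mean. Let $L$ be the least integer with $6R2^{-L}<\alpha$. Then $L\ge1$ and $2^L\le12R/\alpha$.

Translate the mean to the origin, and round each of these points as follows. Round each block $l\le L$ to a net of the ball of radius $R$, with mesh $R4^{l-L}$ and size at most $(3\cdot4^{L-l})^{4^l}$. Round the other blocks to zero. In the norm $\|\cdot\|_*$, a point moves by at most
\[
\sum_{l\le L}2^{-l}R4^{l-L}+\sum_{l>L}2^{-l}R\le3R2^{-L}<\alpha/2 .
\]
By~\eqref{eq:blocks}, distinct points have distinct roundings. Hence
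\[
\ln(|P|/2)\le\sum_{l\le L}4^l\ln(3\cdot4^{L-l})=O(4^L)=O(V/\alpha^2).
\]
Since $V\ge\alpha^2/4$, also $\ln|P|=O(V/\alpha^2)$. So a constant multiple of $A_0$ is $\alpha$-spreading.

\emph{The error.} We use Assouad's argument. Put $\beta=1/(10\eps\sqrt n)\le1/D$, and for $s\in\{\pm1\}^D$ let
\[
\mu_s(l,i,y)=\frac1{2D}+\frac\beta2\,s_{l,i}\,y .
\]
Flipping one sign moves $\mu_s$ by $2\beta$ in $\ell_1$. By Lemma~\ref{lm:kl}, the two transcripts have KL-divergence at most $(6\beta\eps\sqrt n)^2=0.36$. By Pinsker's inequality, their total variation distance is below $1/2$. So for uniform $s$, any guess of any one sign is wrong with probability at least $1/4$.

Choose $\hat s$ so that $W\mu_{\hat s}$ is nearest to the mechanism's output. Since $A_0\mu_s=\beta s$, equation~\eqref{eq:blocks} gives $\E\|W(\mu_{\hat s}-\mu_s)\|_\infty\ge m\beta/2$. The expected distance from the output to $W\mu_s$ is therefore at least $m\beta/4$. By Lemma~\ref{lm:population}, the mechanism has error at least $m\beta/28$.
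\end{proof}

\end{document}
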